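# Tight query bounds for the deterministic approximation of the Shapley–Shubik power index in Markovian games

Claude

*Autonomous unpublished manuscript*

**Abstract** We study deterministic algorithms that approximate the Shapley–Shubik index of one player by querying that player's marginal contributions in a superadditive simple game with $P$ players. Avrachenkov, Cottatellucci and Maggi proved that accuracy $1/(2P)$ requires $\Omega(2^P/\sqrt P)$ queries. We determine the number of queries for every accuracy $d<1/2$. Up to a factor polynomial in $P$, it equals $e^{\rho(d)P}$, where $\rho(d)>0$ is given by an explicit max–min formula. Hence even accuracy $0.49$ has exponential cost. For accuracy $c/P$ with $c$ fixed, we find the exact order, unless $c$ is $1$ or a positive even integer: it is $2^P$ for $c<1$ and $2^P/P^{\lfloor c/2\rfloor+1/2}$ for $c>1$. After normalization, the same bounds hold for simple Markovian games on any fixed Markov chain. Only queries are counted, not computing time.

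**Keywords** Shapley–Shubik power index · query complexity · deterministic algorithm · Markovian game

## 1 Introduction

Cooperative game theory asks how the worth created by a group should be attributed to its members. The Shapley value [14] answers by averaging the marginal contributions of each player. In simple games, where each coalition wins or loses, it is known as the Shapley–Shubik power index [15].

The index of one among $P$ players is an average over $2^{P-1}$ coalitions. Mann and Shapley [12] proposed to estimate it by sampling, and Bachrach *et al.* [2] gave confidence intervals whose cost does not depend on $P$. They also showed that a deterministic algorithm needs $\Omega(2^P/\sqrt P)$ queries to approximate the related Banzhaf index within $c/\sqrt P$, for some $c>0$.

Avrachenkov, Cottatellucci and Maggi [1] took up these questions for Markovian games, in which a Markov chain selects the game played at each step. Their Theorem 2 states that deterministic accuracy $1/(2P)$ for the Shapley–Shubik index requires $\Omega(2^P/\sqrt P)$ queries, and their Corollary 1 transfers this to the Markovian index (SSM). This leaves open whether the bound is sharp, and whether a fixed accuracy such as $0.1$ is expensive at all. Other deterministic lower bounds for Shapley values concern relative error in supermodular games [9], or exact computation in games of bounded interaction order [16]. To our knowledge, no matching bounds were known for the additive approximation of power indices in simple games.

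In this article we determine the deterministic query complexity up to a polynomial factor, at every accuracy. At accuracy $c/P$ we determine it up to a constant factor, for every fixed $c\notin\{1,2,4,6,\dots\}$. In particular, with the queries and the accuracy used in [1], the true order is $2^P$.

Our lower bound adapts the fooling-function argument of Hinrichs, Novak and Woźniakowski [7] for the integration of monotone functions on a continuous cube. Here it needs two thresholds, and it must preserve superadditivity. Most of the work lies in the matching upper bounds. They use Lubell's random chain [11], conditioned on a first visit in the spirit of [5]. They also use a fingerprint argument of the kind found in the container method [8] and in sample compression [10]. We take the idea of building containers in two phases from Balogh, Mycroft and Treglown [3]. The staircase that we find at accuracy $c/P$ resembles the one known for antichains in random set systems [3, 4, 13].

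The article is organized as follows. Sect. 2 presents the model, and Sect. 3 states the main results. Sect. 4 contains the lower bounds. Sect. 5 describes two deterministic approaches, with one and two rounds of queries. Sect. 6 treats the Banzhaf index and stronger queries, and Sect. 7 concludes. The longer proofs are in the appendices.

We write $t_+=\max(t,0)$ and $\phi(t)=-t\ln t$, with $\phi(0)=0$. For a family $F$ of sets, $F_{\ge k}$ and $F_{<k}$ consist of its members of size at least $k$ and less than $k$.

## 2 Markovian model and background results

Let $\mathscr P=\{1,\dots,P\}$, with $P\ge2$. A *simple game* is a function $v:2^{\mathscr P}\to\{0,1\}$ which, as in [1], is superadditive. Fix a player $j$, put $n=P-1$, and let $\mathcal B$ be the family of all subsets of $\mathscr P\setminus\{j\}$. The *level* of $x\in\mathcal B$ is $|x|$, and $\bar x$ is its complement in $\mathscr P\setminus\{j\}$. For $F\subseteq\mathcal B$, let ${\uparrow}F$ and ${\downarrow}F$ be the families of supersets and of subsets, in $\mathcal B$, of members of $F$. We call ${\uparrow}x$ and ${\downarrow}x$ the two *cones* at $x$.

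A game is described by the families
$$W_0=\{x\in\mathcal B: v(x)=1\},\qquad W_1=\{x\in\mathcal B: v(x\cup\{j\})=1\}.$$
A pair of families describes a simple game if and only if both are closed upward, $W_0\subseteq W_1$, and
$$\text{no member of }W_0\text{ is disjoint from a member of }W_1. \tag{1}$$
Player $j$ is *critical* for the coalitions in $C=W_1\setminus W_0$. This family is *convex*: if $x\subseteq y\subseteq z$ and $x,z\in C$, then $y\in C$. If a family $U$ is convex and $x\notin U$, then at least one cone at $x$ is disjoint from $U$.

Let $\lambda_k(F)$ be the fraction of level $k$ that belongs to $F$, and let $\lambda(F)=\sum_{k=0}^n\lambda_k(F)$ be the *mass* of $F$. Thus a single coalition has mass $\lambda(x)=1/\binom n{|x|}$. Let $X_0\subset\dots\subset X_n$ be a uniformly random maximal chain in $\mathcal B$, and put $T(F)=\{k:X_k\in F\}$. Then $\lambda(F)=\mathbb E|T(F)|$.

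**Definition 1** The *Shapley–Shubik index* of player $j$ is $\mathrm{SS}_j=\lambda(C)/P$.

More generally, take a probability vector $(w_0,\dots,w_n)$ with $w_k=w_{n-k}$. Write $w(J)=\sum_{k\in J}w_k$ and
$$\psi(F)=\sum_k w_k\lambda_k(F)=\mathbb E\,w(T(F)).$$
Then $\psi(C)$ is the Shapley–Shubik index when $w_k=1/P$, and the Banzhaf index when $w_k=2^{-n}\binom nk$.

A *simple Markovian game* has a finite state set $S=\{s_1,\dots,s_{|S|}\}$, a known transition matrix $\mathbf P$, and a simple game in each state. By [1, Eq. (1)], the index in the game $\Gamma_s$ started at $s$ is
$$\mathrm{SSM}_j(\Gamma_s)=\sum_{i=1}^{|S|}\sigma_i(s)\,\mathrm{SS}_j^{(s_i)}. \tag{2}$$
Under the $\beta$-discounted criterion, $(\sigma_i(s))_i$ is the row of $(\mathbf I-\beta\mathbf P)^{-1}$ indexed by $s$. Under the average criterion, $\mathbf P$ is irreducible and $(\sigma_i(s))_i$ is its stationary distribution. The total $\sigma=\sum_i\sigma_i(s)$ equals $1/(1-\beta)$ and $1$, respectively.

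## 3 Complexity of deterministic algorithms

We use the notions of query and accuracy from [1], together with a stronger kind of query.

**Definition 2** A *query* at $x\in\mathcal B$ returns $v(x\cup\{j\})-v(x)$. A *strong query* returns both values. In a Markovian game, the algorithm also chooses the state to be queried.

**Definition 3** An algorithm has *accuracy* $d$ if its error is at most $d$ on every simple game. We denote by $D(P,d)$ the least worst-case number of queries of a deterministic, possibly adaptive, algorithm with accuracy $d$ for $\mathrm{SS}_j$. With strong queries we write $D^*(P,d)$.

Accuracy $1/2$ needs no queries. Any better accuracy needs at least one, since the index can be $0$ or $1$. For $0\le a\le b\le1$ and $0\le d\le1/2$, define
$$I(a,b)=\phi(1-a)+\phi(b)-\phi(b-a),$$
$$\rho(d)=\max_{\substack{0\le t_0\le t_1\le t_2\le t_3\le t_4\le1\\ t_4-t_0\ge2d}}\ \ \min_{1\le i\le4}I(t_{i-1},t_i). \tag{3}$$

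**Theorem 1** *There is an absolute constant $A$ such that, for all $P\ge2$ and $0\le d<1/2$,*
$$P^{-A}e^{\rho(d)P}\le D^*(P,d)\le D(P,d)\le P^{A}e^{\rho(d)P}.$$
*The upper bound is achieved by an algorithm whose queries are fixed in advance.*

At the scale considered in [1], we can remove the polynomial factor.

**Theorem 2** *Fix $c\ge0$ and let $P\to\infty$.*

*(i) If $c<1$, then $D(P,c/P)=\Theta(2^P)$.*

*(ii) If $c>1$ and $c$ is not an even integer, then $D(P,c/P)$ and $D^*(P,c/P)$ are both*
$$\Theta\big(2^P/P^{\lfloor c/2\rfloor+1/2}\big),$$
*and two rounds of queries suffice.*

Both theorems follow from the results of Sects. 4 and 5, as shown in Appendices F and G. The next lemma, proved in Appendix A, describes the exponent.

**Lemma 1** *(i) The function $\rho$ is nonincreasing. Changing the arguments of $I$ or $\rho$ by $O(1/P)$ changes their values by $O(\ln P/P)$, uniformly.*

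*(ii) Consider between one and four intervals $[a,b]\subseteq[0,1]$ of positive length, each with $I(a,b)\ge r$. If their union has length at least $2d$, then $r\le\rho(d)$.*

*(iii) We have*
$$I\big(\tfrac12+\tfrac d2,\tfrac12+d\big)\le\rho(d)\le I\big(\tfrac12-\tfrac d4,\tfrac12+\tfrac d4\big).$$
*Moreover, $\rho(0)=\ln2$, $\rho(1/2)=0$, and $0<\rho(d)<\ln 2$ for $0<d<1/2$. As $\eta\downarrow0$, $\rho(\frac12-\eta)\sim\eta\ln(1/\eta)$.*

*Remark 1* Part (iii) gives $0.516<\rho(0.1)<0.527$. Hence accuracy $0.1$ costs between $1.67^P$ and $1.70^P$ queries for large $P$. It also shows that an algorithm with polynomially many queries can improve on the trivial accuracy $1/2$ only by $O(1/P)$.

We now pass to Markovian games. For a given chain, initial state and criterion, let $D_\Gamma(P,d)$ be the analogue of $D(P,d)$ for $\mathrm{SSM}_j(\Gamma_s)$.

**Corollary 1** *For all $d\ge0$,*
$$D(P,d)\le D_\Gamma(P,\sigma d)\le|S|\,D(P,d).$$
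*Hence, for a fixed chain, the estimates of Theorems 1 and 2 hold for $\mathrm{SSM}_j(\Gamma_s)/\sigma$, up to constant factors.*

*Proof* If the same game is played in all states, then $\mathrm{SSM}_j(\Gamma_s)=\sigma\,\mathrm{SS}_j$, and every query is a query to that game. This proves the first inequality. For the second, approximate each $\mathrm{SS}_j^{(s_i)}$ within $d$ and use (2). ∎

## 4 Lower bounds

A *block* is a set $\{a,\dots,b\}$ of consecutive levels. We define its *cost* as
$$K(a,b)=\frac{n!\,(b-a)!}{b!\,(n-a)!}=\frac{\binom na}{\binom ba}=\frac{\binom nb}{\binom{n-a}{b-a}}=\frac{\binom{n+b-a}{b}}{\binom{n+b-a}{b-a}}. \tag{4}$$
The empty block is allowed and has infinite cost. A cone at a coalition on either end level of a block covers a fraction $1/K(a,b)$ of the other end level. By (4), shrinking a block cannot lower its cost, and the reflection $k\mapsto n-k$ preserves it. Stirling's formula gives, uniformly in $a\le b$,
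$$\ln K(a,b)=P\,I\Big(\frac aP,\frac{b+1}P\Big)+O(\ln P). \tag{5}$$

Suppose that $j$ is critical on a band of levels. An algorithm is then left uncertain on both sides of each of the two boundaries of the band. This accounts for the four intervals in (3) and the four blocks below.

**Proposition 1** *Let $0\le k_0\le\dots\le k_4\le P$ be integers such that each block $J_i=\{k_{i-1},\dots,k_i-1\}$ has cost at least $N$. If a deterministic algorithm approximates $\psi(C)$ with accuracy $d$ using at most $q$ strong queries, then*
$$2d\ge\Big(1-\frac{2q}N\Big)\,w(J_1\cup J_2\cup J_3\cup J_4).$$

The proof is in Appendix B. At the finest accuracies, ordinary queries admit a larger bound.

**Proposition 2** *For fixed $0\le c<1$, $D(P,c/P)\ge(1-c-o(1))\,2^{P-2}$.*

*Proof* Let $Q$ be the family queried on a game in which $j$ is never critical. For $n/2\le k\le n-1$, let $C_k$ consist of the coalitions of levels $k$ and $k+1$ that are not in $Q$. The families
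$$W_0=\mathcal B_{\ge k+1}\setminus C_k,\qquad W_1=\mathcal B_{\ge k+1}\cup C_k$$
are closed upward, and they satisfy (1) because $2k+1>n$. The resulting game has critical family $C_k$, so it produces the same answers. Hence $\lambda(C_k)\le2c$, that is, $\lambda_k(Q)+\lambda_{k+1}(Q)\ge2(1-c)$.

Since $\binom nk\ge\binom n{k+1}$, these two levels contain at least $2(1-c)\binom n{k+1}$ queries. Summing over $k$ counts each query at most twice. Therefore $|Q|\ge(1-c)\sum_{k\ge n/2+1}\binom nk$, which gives the claim. ∎

## 5 Deterministic approaches

Both approaches query a family $Q$ and form the *hull*
$$\widehat C={\uparrow}(Q\cap C)\cap{\downarrow}(Q\cap C),$$
which is contained in $C$ by convexity. The remainder is
$$C\setminus\widehat C=\big(C\setminus{\uparrow}(Q\cap C)\big)\cup\big(C\setminus{\downarrow}(Q\cap C)\big). \tag{6}$$
The two families on the right are convex and disjoint from $Q$. We will choose $Q$ so that a random chain meets any such family essentially within two costly blocks.

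**Definition 4** For a set $T$ of levels, let $\mathrm{ex}_N(T)$ be the minimum of $|T\setminus(J\cup J')|$ over blocks $J,J'$ of cost greater than $N$. A family $Q$ is an *$(N,\eta)$-net* for $R\subseteq\mathcal B$ if every convex $U\subseteq\mathcal B$ disjoint from $Q$ satisfies
$$\mathbb E\,\mathrm{ex}_N(T(U\cap R))\le\eta.$$

### 5.1 First approach: one round of queries

For any family $U\subseteq\mathcal B$ and $\tau>0$, define its *heavy part*
$$H_\tau(U)=\{x\in U:\ \lambda(U\cap{\uparrow}x)\ge\tau\ \text{ and }\ \lambda(U\cap{\downarrow}x)\ge\tau\}.$$
Enlarging $U$ can only enlarge $H_\tau(U)$.

**Lemma 2** *For every $U\subseteq\mathcal B$, $N\ge1$ and $\tau>0$,*
$$\mathbb E\,\mathrm{ex}_N(T(U))\le\lambda(H_\tau(U))+2N\tau.$$

*Proof* Call $x\in U$ *up-light* if $\lambda(U\cap{\uparrow}x)<\tau$, and define *down-light* likewise. Let $a$ be the first level at which $X_a$ is an up-light member of $U$. Put $J=\{b\ge a:K(a,b)>N\}$, or $J=\emptyset$ if there is no such $a$. Then $J$ is a block of cost greater than $N$.

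Condition on $a$ and on $X_0,\dots,X_a$. The rest of the chain is uniform above $X_a$. For $b\ge a$ with $b\notin J$, a given $y\supseteq X_a$ of level $b$ is visited with probability
$$\binom{n-a}{b-a}^{-1}=K(a,b)\lambda(y)\le N\lambda(y).$$
Hence the expected number of up-light members visited outside $J$ is at most $N\lambda(U\cap{\uparrow}X_a)\le N\tau$.

Reading the chain downward gives a block $J'$ with the same bound for down-light members. All other members of $U$ lie in $H_\tau(U)$. ∎

We can now show that random families are nets. The proof is in Appendix C.

**Lemma 3** *Let $N\ge1$, $L\ge1\ge\eta>0$, and $\lambda(R)\le L$. Put*
$$m=32NL\eta^{-2}\ln(16L/\eta).$$
*Let $Q$ contain each $x\in\mathcal B$ independently with probability $\min\{1,m\lambda(x)\}$. Then $Q\cap R$ is an $(N,\eta)$-net for $R$ with probability at least $1-e^{-8N}$. In particular, $R$ has an $(N,\eta)$-net of size at most $2mL$.*

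*Remark 2* Randomness serves only to prove that nets exist. The net property does not involve the game, so a smallest net can be found by exhaustive search, without queries. We make no claim about running time.

Let $\omega(N)$ be the largest value of $w(J_1\cup\dots\cup J_4)$ over four blocks of cost greater than $N$.

**Proposition 3** *For every $N\ge1$ there is a family $Q$ of $O(NP^2\ln P)$ coalitions such that, for every convex $C$,*
$$\psi(\widehat C)\le\psi(C)\le\psi(\widehat C)+\omega(N)+\max_kw_k.$$

*Proof* Take an $(N,1/2)$-net for $\mathcal B$ from Lemma 3, with $L=P$. Apply its defining property to both families in (6). On each chain, $T(C\setminus\widehat C)$ is then covered by four blocks of cost greater than $N$, apart from some exceptional levels. The expected number of exceptional levels is at most $1$. Taking the expected weight gives the claim. ∎

### 5.2 Second approach: two rounds of queries

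For an integer $h\ge0$, put
$$N_h=\binom{n+h}{\lfloor(n+h)/2\rfloor}\Big/\binom{n+h}h.$$
For fixed $h$ we have $N_h=\Theta(2^P/P^{h+1/2})$. By (4), a block of cost greater than $N_h$ has at most $h$ levels. So if a convex family $U$ avoids an $(N_h,\eta)$-net for $R$, then
$$\mathbb E\big(|T(U\cap R)|-2h\big)_+\le\eta. \tag{7}$$

To prove Theorem 2 we must remove the factor $P^2\ln P$ from Proposition 3. The next lemma, proved in Appendix D, removes $P\ln P$.

**Lemma 4** *For fixed $h\ge0$ and $0<\eta\le1$, the family $\mathcal B$ has an $(N_h,\eta)$-net of size $O(PN_h)$.*

Adaptivity removes the last factor $P$. A coarse net locates the boundaries of $C$ within regions of bounded mass, and finer nets are queried only in those regions. The details are in Appendix E.

**Proposition 4** *Fix an integer $k\ge0$ and a number $c>\max\{k+1,2k\}$. Then $O(N_k)$ queries, made in two rounds, suffice to approximate $\mathrm{SS}_j$ with accuracy $c/P$.*

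## 6 Comparison with other indices and queries

Propositions 1 and 3 also apply to the Banzhaf index. They extend the hardness result of [2] from accuracy $c/\sqrt P$ to every fixed accuracy below $1/2$. Let $\Phi$ be the standard normal distribution function.

**Theorem 3** *Fix $0<d<1/2$ and let $z=\Phi^{-1}(1/2+d)$. The least number of queries, ordinary or strong, with which a deterministic algorithm approximates the Banzhaf index in simple games with accuracy $d$ is*
$$2^P\exp\Big(-\big(\tfrac z8+o(1)\big)\sqrt P\,\ln P\Big).$$

The proof is in Appendix H. Since $\rho(d)<\ln2$, the Banzhaf index is exponentially more expensive than the Shapley–Shubik index at each such accuracy.

*Remark 3* Theorem 2(i) is specific to the queries of [1]. With strong queries, Hansel's algorithm [6] identifies each of the monotone families $W_0,W_1$ with $\binom n{\lfloor n/2\rfloor}+\binom n{\lfloor n/2\rfloor+1}$ queries. Together with Proposition 1, applied to four central levels, this gives $D^*(P,c/P)=\Theta(2^P/\sqrt P)$ for all fixed $0\le c<2$.

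*Remark 4* With strong queries, the bounds of Theorem 1 also hold for the Shapley value of superadditive games with values in $[0,1]$. The lower bound is inherited. For the upper bound, the families $C_t=\{x:v(x)\le t<v(x\cup\{j\})\}$ are convex, and the Shapley value is $\int_0^1\lambda(C_t)\,dt/P$. The fixed family of Proposition 3 serves all $t$ at once.

## 7 Conclusions

We have shown that every fixed nontrivial accuracy costs a deterministic algorithm exponentially many queries, and we have identified the exponent. Adaptivity and access to both coalition values save at most a polynomial factor. Table 1 summarizes the results, which carry over to SSM by Corollary 1.

| Accuracy | Bound in [1] | This article |
|---|---|---|
| $c/P$, $0\le c<1$ | $\Omega(2^P/\sqrt P)$ for $c\le1/2$ | $\Theta(2^P)$ |
| $c/P$, $c>1$ not an even integer | none stated | $\Theta(2^P/P^{\lfloor c/2\rfloor+1/2})$ |
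| fixed $d\in(0,1/2)$ | none stated | $e^{\rho(d)P+O(\ln P)}$ |

**Table 1** Deterministic query complexity of the Shapley–Shubik index in simple games.

At $c=1,2,4,6,\dots$ the complexity lies between the two neighbouring orders, and we have not determined it. As in [1], the lower bounds do not cover the subclass of weighted voting games.

## A Proof of Lemma 1

*Proof* For $0<a<b<1$,
$$\partial_aI=\ln\frac{1-a}{b-a}\ge\ln\frac1b>0,\qquad\partial_bI=\ln\frac{b-a}b<0.$$
So shrinking an interval cannot decrease $I$. Since $I(0,b)=0$, we also obtain $I(a,b)\ge a\ln(1/b)$ for $b>0$. An interval with length $\gamma$ and centre $\frac12+u$ has
$$I=\phi\big(\tfrac{1+\gamma}2-u\big)+\phi\big(\tfrac{1+\gamma}2+u\big)-\phi(\gamma),$$
which is even and concave in $u$. So moving the centre toward $1/2$ cannot decrease $I$ either.

(i) Monotonicity follows from (3). Since $|\phi'(t)|\le1+\ln(1/t)$, changing $t$ by $\delta$ changes $\phi$ by at most $\delta(2+\ln(1/\delta))$. This proves the claim for $I$. An optimal configuration for $d$ becomes feasible for $d'>d$ after moving $t_0$ and $t_4$ outward by at most $2(d'-d)$ in total. This proves the claim for $\rho$.

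(ii) Discard and shrink intervals until their interiors are disjoint, keeping the same union. Take as pivot an interval containing $1/2$, or the point $1/2$ if there is none. Slide the other intervals toward the pivot until no gaps remain. Then subdivide until there are four intervals. None of these steps decreases $I$, and the result is feasible in (3).

(iii) The choice $t_i=\frac12+(i-2)\frac d2$ gives the lower bound. Every feasible configuration contains an interval of length at least $d/2$, and centring and shrinking it gives the upper bound. These two bounds yield $\rho(0)=\ln2$ and $0<\rho(d)<\ln2$ for $0<d<1/2$. For $d=1/2$ we must have $t_0=0$, so $\rho(1/2)=0$.

Let $d=\frac12-\eta$. After a reflection we may assume $t_0\le\eta$. Hence
$$\rho(d)\le I(t_0,t_0)\le\phi(\eta)+\phi(1-\eta)\sim\eta\ln(1/\eta).$$
Conversely, take the symmetric configuration with $t_0=\eta$, $t_1=\eta\ln^2(1/\eta)$ and $t_2=1/2$. It gives
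$$\rho(d)\ge\min\{\eta\ln(1/t_1),\ t_1\ln2\}\sim\eta\ln(1/\eta).\qquad∎$$

## B Proof of Proposition 1

*Proof* We first arrange that
$$k_1+k_3\ge P\quad\text{and}\quad2k_2\ge P. \tag{8}$$
The reflection $k_i\mapsto P-k_{4-i}$ preserves costs and weights, so we may assume the first inequality. If $2k_2<P$, then $k_1\le P-k_2\le k_3$, and we replace $k_2$ by $P-k_2$. The new $J_3$ lies in the old $J_3$, and the new $J_2$ lies in the reflection of the old $J_3$. So all costs remain at least $N$, and the union of the blocks is unchanged.

By (8), the families $W_0=\mathcal B_{\ge k_3}$ and $W_1=\mathcal B_{\ge k_1}$ define a simple game. Run the algorithm on this reference game. Let $Q$ consist of the queried coalitions and their complements, so that $|Q|\le2q$. Define
$$W_0^+={\uparrow}Q_{\ge k_3},\qquad W_1^+=\mathcal B\setminus{\downarrow}Q_{<k_1},$$
$$W_0^-=\mathcal B_{\ge k_2}\setminus{\downarrow}Q_{<k_3},\qquad W_1^-=\mathcal B_{\ge k_2}\cup{\uparrow}Q_{\ge k_1}.$$
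These families are closed upward, and
$$W_0^+\subseteq W_0\subseteq W_0^-\subseteq W_1^-\subseteq W_1\subseteq W_1^+.$$
By construction, $W_0^\pm$ agree with $W_0$ on $Q$, and $W_1^\pm$ agree with $W_1$ on $Q$.

Next we check (1). Let $x\in W_0^+$, so that $x\supseteq y$ for some $y\in Q_{\ge k_3}$. Any $z$ disjoint from $x$ lies in $\bar y$, and $\bar y\in Q_{<k_1}$ by (8). Hence $z\notin W_1^+$.

Now suppose that $x\in W_0^-$ and $z\in W_1^-$ are disjoint. Since $2k_2>n$, we have $|z|<k_2$. Thus $z\supseteq y$ for some $y\in Q_{\ge k_1}$. Then $x\subseteq\bar y\in Q_{<k_3}$, which contradicts $x\in W_0^-$.

We thus have two simple games, with critical families $C^-\subseteq C^+$, on which the algorithm gives the same output. Therefore $2d\ge\psi(C^+\setminus C^-)$.

On the levels of $J_1,J_2,J_3,J_4$, the family $C^+\setminus C^-$ contains every coalition outside, respectively,
$${\downarrow}Q_{<k_1},\qquad{\uparrow}Q_{\ge k_1},\qquad{\downarrow}Q_{<k_3},\qquad{\uparrow}Q_{\ge k_3}.$$
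At a level $k$ of the corresponding block, one such cone covers a fraction at most
$$\frac1{K(k,k_1-1)},\qquad\frac1{K(k_1,k)},\qquad\frac1{K(k,k_3-1)},\qquad\frac1{K(k_3,k)},$$
respectively. Each of these numbers is at most $1/N$. Hence $\lambda_k(C^+\setminus C^-)\ge1-2q/N$ on all four blocks. Summing with the weights $w_k$ completes the proof. ∎

## C Proof of Lemma 3

*Proof* Put $\tau=\eta/(4N)$. By Lemma 2, it suffices to show that, with the stated probability, $\lambda(H_\tau(U\cap R))\le\eta/2$ for all convex $U$ disjoint from $Q\cap R$.

A *fingerprint* is a set $F\subseteq R$ of size at most $L/\tau$, together with a choice of one cone at each of its members. Let $V_F$ be $R$ with the chosen cones removed. Note that $F\cap V_F=\emptyset$.

Given a convex $U$ disjoint from $Q\cap R$, start from $V=R$. As long as there is some $x\in Q\cap H_\tau(V)$, choose a cone at $x$ that misses $U$ and remove it from $V$. Each step lowers $\lambda(V)$ by at least $\tau$. So the process ends with a fingerprint $F\subseteq Q$ such that
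$$U\cap R\subseteq V_F,\qquad Q\cap H_\tau(V_F)=\emptyset.$$
If $\lambda(H_\tau(U\cap R))>\eta/2$, then also $\lambda(H_\tau(V_F))>\eta/2$.

Now fix any fingerprint $F$ with $\lambda(H_\tau(V_F))>\eta/2$. The events $F\subseteq Q$ and $Q\cap H_\tau(V_F)=\emptyset$ concern disjoint families, so they are independent. Their probabilities are at most $\prod_{x\in F}m\lambda(x)$ and $e^{-m\eta/2}$. Summing over fingerprints, the failure probability is at most
$$e^{-m\eta/2}\sum_{0\le i\le L/\tau}\frac{(2mL)^i}{i!}\le e^{-m\eta/2}\,\zeta^{-L/\tau}e^{2mL\zeta}$$
for any $0<\zeta\le1$. With $\zeta=\eta/(16L)$, each of the last two factors equals $e^{m\eta/8}$. The bound becomes $e^{-m\eta/4}\le e^{-8N}$.

Finally, $\mathbb E|Q\cap R|\le mL$, so $|Q\cap R|\le2mL$ with probability at least $1/2$. Some outcome therefore has both properties. ∎

## D Proof of Lemma 4

*Proof* By Lemma 3, $\mathcal B$ has an $(N_{h+3},1)$-net $Q_0$ of size $O(N_{h+3}P^2\ln P)=o(N_h)$. A *container* is a family obtained from $\mathcal B$ by removing one cone at each member of $Q_0$. There are at most $2^{|Q_0|}$ containers, and every convex family disjoint from $Q_0$ lies in one of them. Each container is itself convex and disjoint from $Q_0$. By (7), its mass is at most $L=2h+7$.

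Draw $Q$ as in Lemma 3 with parameters $N_h,L,\eta$, so that $m=O(N_h)$. With probability at least $1-2^{|Q_0|}e^{-8N_h}=1-o(1)$, the family $Q\cap R$ is an $(N_h,\eta)$-net for $R$, for all containers $R$ simultaneously. With probability at least $1/2$, we have $|Q|\le2mP$. For large $P$, choose an outcome with both properties. Then $Q_0\cup Q$ is the required net. ∎

## E Proof of Proposition 4

*Proof* Put $g=2k+2$, and fix $\eta\in(0,1]$ so small that
$$\max\{g,4k\}+2(2g+3)\eta\le2c. \tag{9}$$

*First round.* Query an $(N_{k+1},\eta)$-net $Q_1$ for $\mathcal B$. By Lemma 4, this takes $O(PN_{k+1})=O(N_k)$ queries. Let $Y=Q_1\cap C$.

*Second round.* Call a level $a$ of the chain *near* if $X_a\notin{\uparrow}Y$ and $X_b\in{\uparrow}Y$ for some level $b\le a+g$. Let $\nu(x)$ be the probability that level $|x|$ is near, given $X_{|x|}=x$. A chain has at most $g$ near levels, so $\sum_x\lambda(x)\nu(x)\le g$. Hence
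$$R=\{x:\nu(x)\ge\eta\}\quad\text{satisfies}\quad\lambda(R)\le g/\eta.$$
Define $R'$ in the same way from ${\downarrow}Y$, reading the chain downward. Both regions are known after the first round. Query $(N_k,\eta)$-nets for $R$ and for $R'$. By Lemma 3, this takes $O(N_k)$ queries. Let $Q$ be the family of all queries made in the two rounds.

*Accuracy.* Put $U=C\setminus{\uparrow}Y$ and $V=C\setminus{\uparrow}(Q\cap C)\subseteq U$. Both are convex, $U$ avoids $Q_1$, and $V$ avoids $Q$. Consider the random variable
$$Z=\big(|T(V\cap R)|-2k\big)_++(g+1)\big(|T(U)|-g\big)_++\big|\{a\in T(U\setminus R):a\text{ is near}\}\big|.$$
By (7), the first two terms have expectations at most $\eta$ and $(g+1)\eta$, and $\lambda(U)\le g+1$. The third term has expectation $\sum_{x\in U\setminus R}\lambda(x)\nu(x)\le(g+1)\eta$. Thus $\mathbb EZ\le(2g+3)\eta$.

We claim that $|T(V)|\le2k+Z$ on every chain with $|T(C)|>g$. There are two cases.

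- If $|T(U)|>g$, then $|T(V)|\le|T(U)|\le(g+1)(|T(U)|-g)\le Z$.
- If $|T(U)|\le g$, then $T(U)$ is a proper initial segment of the interval $T(C)$. At the next level of $T(C)$ the chain is in ${\uparrow}Y$, so all levels of $T(U)$ are near. Hence $|T(V)|\le|T(V\cap R)|+|T(U\setminus R)|\le2k+Z$.

The same argument applies to $C\setminus{\downarrow}(Q\cap C)$, with $R'$ and a corresponding variable $Z'$. On chains with $|T(C)|\le g$ we trivially have $|T(C\setminus\widehat C)|\le g$. By (6), every chain therefore satisfies
$$|T(C\setminus\widehat C)|\le\max\{g,4k\}+Z+Z'.$$
Taking expectations and using (9) gives $0\le\lambda(C)-\lambda(\widehat C)\le2c$. So the output $(\lambda(\widehat C)+c)/P$ has accuracy $c/P$. ∎

## F Proof of Theorem 1

*Proof* Here $w_k=1/P$, and all implied constants are absolute. The inequality $D^*\le D$ is immediate.

*Lower bound.* If $d\ge\frac12-\frac1P$, then $P\rho(d)=O(\ln P)$ by Lemma 1, and $D^*\ge1$ suffices. Otherwise, take an optimal configuration $(t_i)$ for $\rho(d+1/P)$ and set $k_i=\lfloor Pt_i\rfloor$. Then $\ell=k_4-k_0$ satisfies $2dP+1\le\ell\le P$. By (5) and Lemma 1(i), the four blocks have cost at least $N=\exp(P\rho(d)-O(\ln P))$. Proposition 1 gives
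$$q\ge\frac N2\cdot\frac{\ell-2dP}{\ell}\ge\frac N{2P}.$$

*Upper bound.* If $d\le1/P$, then $P\rho(d)=P\ln2-O(\ln P)$, and we query all coalitions. Otherwise, put $N=P^{A_0}e^{P\rho(d-1/P)}$. By (5), we can choose the absolute constant $A_0\ge0$ so that every nonempty block $\{a,\dots,b\}$ of cost greater than $N$ satisfies
$$I\Big(\frac aP,\frac{b+1}P\Big)>\rho\Big(d-\frac1P\Big).$$
The weight of a union of blocks equals the length of the union of the intervals $[a/P,(b+1)/P]$. Lemma 1(ii) therefore gives $\omega(N)<2d-2/P$. By Proposition 3, a fixed family of $O(NP^2\ln P)$ queries confines $\mathrm{SS}_j$ to an interval of length less than $2d$, and we output its midpoint. Finally, $\ln N=P\rho(d)+O(\ln P)$ by Lemma 1(i). ∎

## G Proof of Theorem 2

*Proof* Part (i) follows from Proposition 2 and the trivial bound $2^{P-1}$.

For (ii), put $k=\lfloor c/2\rfloor$. The hypotheses give $\max\{k+1,2k\}<c<2k+2$. Proposition 4 yields the upper bound $O(N_k)$. For the lower bound, split $4k+4$ central levels into four consecutive blocks of $k+1$ levels. By (4), all four have cost at least some $N=\Omega(N_k)$. Proposition 1 gives
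$$q\ge\frac N2\Big(1-\frac c{2k+2}\Big)=\Omega(N_k).\qquad∎$$

## H Proof of Theorem 3

*Proof* Here $w_k=2^{-n}\binom nk$, so $\max_kw_k\to0$. Fix $u>0$ and put $h=\lfloor u\sqrt n/4\rfloor$. The $4h$ heaviest levels are consecutive and central. By the central limit theorem, their total weight tends to $2\Phi(u)-1$. Split them into four blocks of $h$ levels.

Stirling's formula gives $\ln\binom{n+h}h=\frac h2\ln n+O(\sqrt n)$. By (4), the number $N_h$ and the costs of these four blocks all have logarithm
$$P\ln2-\frac u8\sqrt P\ln P+O(\sqrt P). \tag{10}$$

If $u>z$, then $2\Phi(u)-1>2d$. Proposition 1 shows that the logarithm of the number of strong queries is at least (10).

If $u<z$, then $\omega(N_h)\le2\Phi(u)-1+o(1)$, and $2\Phi(u)-1<2d$. For large $P$, Proposition 3 achieves accuracy $d$ with a number of ordinary queries whose logarithm is at most (10).

Letting $u\to z$ from both sides completes the proof. ∎
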